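# An elementary proof of the one-step expansions for the Forward Search in the location-scale model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A step of the Forward Search re-estimates location and scale from the observations nearest to an initial estimator. Johansen and Nielsen (2010) expanded the resulting estimators and outlier test statistic using a theorem on marked empirical processes. This note proves their three expansions, with two misprints corrected, from Chebyshev's inequality and monotonicity alone. The errors are i.i.d. with a continuous, symmetric distribution function that has a positive derivative at the trimming quantile. The initial estimators are $n^{1/2}$-consistent but otherwise arbitrary.

**Keywords:** Bahadur representation, Forward Search, Huber's skip, metric trimming, one-step estimator.

**JEL Classification:** C2

## 1 Introduction

The paper by Johansen and Nielsen (2010), henceforth JN, analyses one step of the Forward Search as presented by Atkinson, Riani and Cerioli (2010). Its main results, Theorems 5.1–5.3, are stochastic expansions of the test statistic and of the updated location and variance estimators in an i.i.d. location-scale model. The difficulty is that the observations are selected by an interval whose centre and radius both depend on the whole sample. JN overcome it by quoting an empirical process result, Theorem 1.17 of Johansen and Nielsen (2009).

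This note proves all three expansions without such a result. The idea is that the selected interval differs from its population counterpart only in two short pieces, one at each end. On each piece the summands are nearly constant, so it is enough to count the observations there. A count is monotone in its endpoint, and so a variance bound suffices to control it.

The expansions have since been extended to regressions and to the iterated algorithm by Johansen and Nielsen (2016), using chaining and exponential martingale inequalities. That theory is developed further by Berenguer-Rico, Johansen and Nielsen (2019) and Jiao (2026). Related earlier expansions are those of Ruppert and Carroll (1980) for trimmed least squares, Welsh (1986) for the median absolute residual, and Kim (1992) for the mean of the observations nearest to the median. The closest work in method is Ghosh's (1971) proof of the weak Bahadur representation of a sample quantile, which Mazumder and Serfling (2009) adapted to the median absolute deviation.

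The model is set out in §2 and the theorems are stated in §3. In §4 the proof is compared with earlier ones and its ingredients are credited. The complete proof is in the Appendix.

## 2 One step of the algorithm

Let $y_i=\mu+\sigma\varepsilon_i$, $i=1,\dots,n$, where $\sigma>0$ and the $\varepsilon_i$ are i.i.d. and symmetric about zero, with continuous distribution function $\mathsf F$. Then $|\varepsilon_i|$ has distribution function $\mathsf G(u)=2\mathsf F(u)-1$ for $u\ge0$. Fix $0<\psi<1$ and define the positive numbers

$$u_\psi=\mathsf G^{-1}(\psi),\qquad \tau=\mathsf E\,\varepsilon_1^21_{(|\varepsilon_1|\le u_\psi)}.$$

Given initial estimators $\hat\mu$ and $\hat\sigma>0$, let $\tilde r$ be the $m$th smallest of the absolute residuals $\hat r_i=|y_i-\hat\mu|$. The test statistic is $\hat\sigma^{-1}\tilde r$, and the one-step estimators are

$$\tilde\mu=m^{-1}\sum_{i=1}^ny_i1_{(\hat r_i\le\tilde r)},\qquad \tilde\sigma^2=m^{-1}\sum_{i=1}^n(y_i-\tilde\mu)^21_{(\hat r_i\le\tilde r)}.\tag{2.1}$$

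**Assumption 2.1** *In this model,*

*(i) $m=\psi n+\mathrm o(n^{1/2})$;*

*(ii) $\hat\mu-\mu=\mathrm O_{\mathsf P}(n^{-1/2})$;*

*(iii) $\mathsf F$ has a derivative $\mathsf f(u_\psi)>0$ at the point $u_\psi$.*

**Comment 2.1** JN take $m=\psi n+\mathrm O(1)$ and a smooth density with unit variance. Here no moments are needed, and differentiability is required only at $\pm u_\psi$. Positivity of $\mathsf f(u_\psi)$ is implicit in JN, who divide by it in their first theorem and use that theorem to prove the other two. The last two statements still make sense when $\mathsf f(u_\psi)=0$, and Comment A.1 covers that case for a continuous density and a unique quantile.

## 3 The asymptotic expansions

The following are Theorems 5.1, 5.2 and 5.3 of JN, in that order.

**Theorem 3.1** *If Assumption 2.1 holds and $\hat\sigma^2-\sigma^2=\mathrm O_{\mathsf P}(n^{-1/2})$, then*

$$n^{1/2}(\hat\sigma^{-1}\tilde r-u_\psi)=-\frac{1}{2\mathsf f(u_\psi)}n^{-1/2}\sum_{i=1}^n\{1_{(|\varepsilon_i|\le u_\psi)}-\psi\}-\frac{u_\psi}{2}n^{1/2}(\sigma^{-2}\hat\sigma^2-1)+\mathrm o_{\mathsf P}(1).$$

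**Theorem 3.2** *If Assumption 2.1 holds, then*

$$n^{1/2}(\tilde\mu-\mu)=\frac{\sigma}{\psi}n^{-1/2}\sum_{i=1}^n\varepsilon_i1_{(|\varepsilon_i|\le u_\psi)}+\frac{2u_\psi\mathsf f(u_\psi)}{\psi}n^{1/2}(\hat\mu-\mu)+\mathrm o_{\mathsf P}(1).$$

**Theorem 3.3** *If Assumption 2.1 holds, then $\tilde\sigma^2\xrightarrow{\mathsf P}\sigma^2\tau/\psi$, and $\tilde\sigma^2_{corrected}=\psi\tilde\sigma^2/\tau$ satisfies*

$$\begin{aligned}n^{1/2}(\sigma^{-2}\tilde\sigma^2_{corrected}-1)={}&\tau^{-1}n^{-1/2}\sum_{i=1}^n(\varepsilon_i^2-\tau/\psi)1_{(|\varepsilon_i|\le u_\psi)}\\&-\tau^{-1}(u_\psi^2-\tau/\psi)\,n^{-1/2}\sum_{i=1}^n\{1_{(|\varepsilon_i|\le u_\psi)}-\psi\}+\mathrm o_{\mathsf P}(1).\end{aligned}$$

**Comment 3.1** Theorem 3.3 corrects two misprints in the discussion paper version of JN. There the probability limit lacks the factor $\sigma^2$, and the expansion has $u_\psi^4$ in place of $u_\psi^2$. The two expansions differ by

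$$\tau^{-1}(u_\psi^4-u_\psi^2)\,n^{-1/2}\sum_{i=1}^n\{1_{(|\varepsilon_i|\le u_\psi)}-\psi\}.$$

Unless $u_\psi=1$ this has a non-degenerate normal limit, so the printed expansion cannot hold. The version with $u_\psi^2$ agrees with Johansen and Nielsen (2016, equation 3.3 and Theorem 3.2).

## 4 Some final comments

### 4.1 Comparison with earlier proofs

Three parts of the earlier arguments are removed.

1. **The theory for marked processes.** JN need an empirical process expansion for each of the marks $1$, $\varepsilon_i$ and $\varepsilon_i^2$. Here only the mark $1$ needs a probabilistic argument. Every other mark follows from it by the pathwise inequality (A.1).

2. **Chaining and maximal inequalities.** The indicator of the selected interval is not monotone in the centre of the interval. Splitting it at the two ends gives two counts, each monotone in one real variable. A grid that does not grow with $n$ is then enough.

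3. **The preliminary analysis of $\tilde r$.** JN first prove that $\tilde r$ is asymptotically normal, and then use the resulting rate to expand a second time. Here the observations are counted at two explicit random radii, just below and just above the claimed value of $\tilde r$. This gives consistency, rate and expansion together, without a central limit theorem.

One could also obtain formula (A.2) below from the asymptotic equicontinuity of Donsker classes, see van der Vaart (1998, Lemma 19.24). That would move the difficulty into a quoted theorem, whereas the Appendix quotes nothing beyond Chebyshev's inequality.

The individual devices are classical. The variance bound for a local count, combined with inversion of the empirical distribution function, is from Ghosh (1971). The monotone grid is the one used for the theorems of Pólya and Glivenko–Cantelli, and monotonicity is a standard tool for residual processes, see Bickel (1975) and Koul (2002). Replacing observations near a trimming point by that point is familiar from the approximation of trimmed means by Winsorized means, see for instance Gribkova and Helmers (2006). The contribution of this note is to arrange these devices so that all three expansions, for any $n^{1/2}$-consistent initial estimators, follow from one counting lemma.

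### 4.2 Scope

As in JN, the results concern one step, a fixed $\psi$ and the location-scale model. The estimators $\tilde\mu$ and $\tilde\sigma^2_{corrected}$ are again $n^{1/2}$-consistent, so the theorems can be applied for any fixed number of steps. The heavier tools of Johansen and Nielsen (2016) also cover regressors, uniformity in $\psi$ and a growing number of steps, none of which is claimed here.

## A Proofs of main theorems

Sums run over $i=1,\dots,n$, and the dependence of random variables on $n$ is mostly suppressed.

**Lemma A.1** *Let $e_1,e_2,\dots$ be i.i.d. with a distribution function $\mathsf K$ that has derivative $\lambda$ at $c$. Let $h$ be measurable and continuous at $c$. If $X=\mathrm O_{\mathsf P}(1)$, with arbitrary dependence on the $e_i$, then*

$$n^{-1/2}\sum h(e_i)\{1_{(e_i\le c+n^{-1/2}X)}-1_{(e_i\le c)}\}=h(c)\lambda X+\mathrm o_{\mathsf P}(1).$$

**Proof of Lemma A.1.** Let $d_i(x)=1_{(e_i\le c+n^{-1/2}x)}-1_{(e_i\le c)}$ and $H_n(x)=n^{-1/2}\sum d_i(x)$. For fixed $x$, put $p_n=\mathsf K(c+n^{-1/2}x)-\mathsf K(c)$. Then

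$$\mathsf EH_n(x)=n^{1/2}p_n\to\lambda x,\qquad \mathsf{Var}\,H_n(x)\le|p_n|\to0,$$

so $H_n(x)\xrightarrow{\mathsf P}\lambda x$ by Chebyshev's inequality.

Let $k$ be a positive integer. Since $H_n$ is non-decreasing, rounding $X$ up and down to multiples of $1/k$ shows that, when $|X|\le k$,

$$|H_n(X)-\lambda X|\le\lambda/k+\max_{j=-k^2,\dots,k^2}|H_n(j/k)-\lambda j/k|.$$

For fixed $k$ the maximum is $\mathrm o_{\mathsf P}(1)$. Both $\lambda/k$ and $\limsup_n\mathsf P(|X|>k)$ vanish as $k\to\infty$. Hence $H_n(X)=\lambda X+\mathrm o_{\mathsf P}(1)$.

Finally, the non-zero $d_i(X)$ all have the same sign, and they occur only when $|e_i-c|\le n^{-1/2}|X|$. Therefore

$$\Big|n^{-1/2}\sum h(e_i)d_i(X)-h(c)H_n(X)\Big|\le|H_n(X)|\sup_{|u-c|\le n^{-1/2}|X|}|h(u)-h(c)|.\tag{A.1}$$

On the right, the first factor is $\mathrm O_{\mathsf P}(1)$ and the second is $\mathrm o_{\mathsf P}(1)$ by continuity. ■

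From now on write $c=u_\psi$, $\lambda=\mathsf f(u_\psi)$ and

$$I_i=1_{(|\varepsilon_i|\le c)},\qquad Z=n^{-1/2}\sum(I_i-\psi),\qquad T=n^{1/2}\sigma^{-1}(\hat\mu-\mu).$$

Here $Z=\mathrm O_{\mathsf P}(1)$ by Chebyshev's inequality and $T=\mathrm O_{\mathsf P}(1)$ by assumption. Define also

$$J_i(x)=1_{(\sigma^{-1}\hat r_i\le c+n^{-1/2}x)}=1_{(|\varepsilon_i-n^{-1/2}T|\le c+n^{-1/2}x)}.$$

Let $X=\mathrm O_{\mathsf P}(1)$. With probability tending to one $c+n^{-1/2}X\ge0$, and then

$$J_i(X)-I_i=\{1_{(\varepsilon_i\le c+n^{-1/2}(X+T))}-1_{(\varepsilon_i\le c)}\}+\{1_{(-\varepsilon_i\le c+n^{-1/2}(X-T))}-1_{(-\varepsilon_i\le c)}\}.$$

Both $\varepsilon_i$ and $-\varepsilon_i$ have distribution function $\mathsf F$. Applying Lemma A.1 to each gives, for continuous $h$,

$$n^{-1/2}\sum h(\varepsilon_i)\{J_i(X)-I_i\}=\lambda h(c)(X+T)+\lambda h(-c)(X-T)+\mathrm o_{\mathsf P}(1).\tag{A.2}$$

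**Proof of Theorem 3.1.** Let $S=n^{1/2}(\sigma^{-1}\tilde r-c)$. By the definition of an order statistic, $S\le x$ if and only if $\sum J_i(x)\ge m$. For fixed real $\delta$, take $X_\delta=(\delta-Z)/(2\lambda)=\mathrm O_{\mathsf P}(1)$. Then (A.2) with $h=1$ and Assumption 2.1(i) give

$$n^{-1/2}\Big\{\sum J_i(X_\delta)-m\Big\}=Z+2\lambda X_\delta+\mathrm o_{\mathsf P}(1)=\delta+\mathrm o_{\mathsf P}(1).$$

Thus $\mathsf P(X_{-\delta}<S\le X_\delta)\to1$ for every $\delta>0$, which says that

$$S=-Z/(2\lambda)+\mathrm o_{\mathsf P}(1).\tag{A.3}$$

With $V=n^{1/2}(\sigma^{-2}\hat\sigma^2-1)=\mathrm O_{\mathsf P}(1)$, the theorem now follows from

$$n^{1/2}(\hat\sigma^{-1}\tilde r-c)=\frac{\sigma}{\hat\sigma}\Big(S-\frac{cV}{1+\hat\sigma/\sigma}\Big)=S-\frac c2V+\mathrm o_{\mathsf P}(1).\qquad■$$

The derivation of (A.3) did not involve $\hat\sigma$. Write $J_i=J_i(S)=1_{(\hat r_i\le\tilde r)}$. Taking $X=S$ in (A.2) and using (A.3) gives

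$$n^{-1/2}\sum h(\varepsilon_i)(J_i-I_i)=-\tfrac12\{h(c)+h(-c)\}Z+\lambda\{h(c)-h(-c)\}T+\mathrm o_{\mathsf P}(1).\tag{A.4}$$

The remaining two theorems come from the cases $h(u)=u$ and $h(u)=u^2$.

**Proof of Theorem 3.2.** The $y_i$ are almost surely distinct, so at most two residuals equal $\tilde r$, and $\sum J_i$ is $m$ or $m+1$. Hence (2.1) gives $m(\tilde\mu-\mu)=\sigma\sum\varepsilon_iJ_i+\mathrm O_{\mathsf P}(1)$. By (A.4) with $h(u)=u$,

$$n^{-1/2}\sum\varepsilon_iJ_i=n^{-1/2}\sum\varepsilon_iI_i+2c\lambda T+\mathrm o_{\mathsf P}(1).$$

This is $\mathrm O_{\mathsf P}(1)$, because the $\varepsilon_iI_i$ are i.i.d. and bounded, with mean zero by symmetry. Multiplying by $\sigma n/m\to\sigma/\psi$ gives the result. ■

**Proof of Theorem 3.3.** The previous proof shows that $\sum\varepsilon_iJ_i=\mathrm O_{\mathsf P}(n^{1/2})$ and that $D=\sigma^{-1}(\tilde\mu-\mu)=\mathrm O_{\mathsf P}(n^{-1/2})$. Thus

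$$m\sigma^{-2}\tilde\sigma^2=\sum\varepsilon_i^2J_i-2D\sum\varepsilon_iJ_i+D^2\sum J_i=\sum\varepsilon_i^2J_i+\mathrm O_{\mathsf P}(1).$$

By (A.4) with $h(u)=u^2$,

$$n^{1/2}\Big(\frac mn\sigma^{-2}\tilde\sigma^2-\tau\Big)=n^{-1/2}\sum(\varepsilon_i^2I_i-\tau)-c^2Z+\mathrm o_{\mathsf P}(1).$$

The right side is $\mathrm O_{\mathsf P}(1)$, so $\tilde\sigma^2\xrightarrow{\mathsf P}\sigma^2\tau/\psi$. By Assumption 2.1(i), replacing $m/n$ by $\psi$ then changes the left side by $\mathrm o_{\mathsf P}(1)$. To finish, substitute

$$\varepsilon_i^2I_i-\tau=(\varepsilon_i^2-\tau/\psi)I_i+(\tau/\psi)(I_i-\psi)$$

and divide by $\tau$. ■

**Comment A.1** This supplement is not needed for the proofs above. It shows that Theorems 3.2 and 3.3 also hold when $\lambda=\mathsf f(c)=0$, provided $\mathsf F$ has a density $\mathsf f$ continuous at $c$, and $c$ is the only solution of $\mathsf G(u)=\psi$. Only (A.4) has to be checked, and the same argument does this on the probability scale.

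Let $\rho\ge0$ be a random radius such that $W=n^{1/2}\{\mathsf F(\rho)-\mathsf F(c)\}=\mathrm O_{\mathsf P}(1)$. Uniqueness gives $\rho\xrightarrow{\mathsf P}c$, so by continuity of $\mathsf f$,

$$n^{1/2}\{\mathsf F(\rho\pm n^{-1/2}T)-\mathsf F(c)\}=W+\mathrm o_{\mathsf P}(1).$$

For either sign, the variables $e_i=\mathsf F(\pm\varepsilon_i)$ are uniform. Almost surely $\pm\varepsilon_i=\mathsf F^{-1}(e_i)$, so that $\pm\varepsilon_i\le u$ exactly when $e_i\le\mathsf F(u)$. Apply Lemma A.1 to these variables at the point $\mathsf F(c)$, where the marks $h\{\pm\mathsf F^{-1}(\cdot)\}$ are continuous by uniqueness. In place of (A.2) this gives

$$n^{-1/2}\sum h(\varepsilon_i)\{1_{(\hat r_i\le\sigma\rho)}-I_i\}=\{h(c)+h(-c)\}W+\mathrm o_{\mathsf P}(1).\tag{A.5}$$

The radius $\rho_\delta=\mathsf G^{-1}\{\psi+n^{-1/2}(\delta-Z)\}$ is defined with probability tending to one and has $W=(\delta-Z)/2$. As in the proof of Theorem 3.1, taking $h=1$ shows that $\mathsf P(\rho_{-\delta}<\sigma^{-1}\tilde r\le\rho_\delta)\to1$ for every $\delta>0$. Hence $\rho=\sigma^{-1}\tilde r$ has $W=-Z/2+\mathrm o_{\mathsf P}(1)$, and (A.5) becomes (A.4) with $\lambda=0$.

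## References

Atkinson, A.C., Riani, M. and Cerioli, A. (2010) The forward search: Theory and data analysis. *Journal of the Korean Statistical Society* 39, 117–134.

Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2019) The analysis of marked and weighted empirical processes of estimated residuals. Discussion Paper 870, Department of Economics, University of Oxford.

Bickel, P.J. (1975) One-step Huber estimates in the linear model. *Journal of the American Statistical Association* 70, 428–434.

Ghosh, J.K. (1971) A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics* 42, 1957–1961.

Gribkova, N. and Helmers, R. (2006) The empirical Edgeworth expansion for a Studentized trimmed mean. *Mathematical Methods of Statistics* 15, 61–87. arXiv:1106.2219.

Jiao, X. (2026) A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

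Johansen, S. and Nielsen, B. (2009) An analysis of the indicator saturation estimator as a robust regression estimator. In Castle, J.L. and Shephard, N. (eds.) *The Methodology and Practice of Econometrics: A Festschrift in Honour of David F. Hendry*, pp. 1–36. Oxford: Oxford University Press.

Johansen, S. and Nielsen, B. (2010) Discussion of The Forward Search: Theory and Data Analysis. Discussion Paper 10-06, Department of Economics, University of Copenhagen.

Johansen, S. and Nielsen, B. (2016) Analysis of the Forward Search using some new results for martingales and empirical processes. *Bernoulli* 22, 1131–1183.

Kim, S.-J. (1992) The metrically trimmed mean as a robust estimator of location. *Annals of Statistics* 20, 1534–1547.

Koul, H.L. (2002) *Weighted Empirical Processes in Dynamic Nonlinear Models*, 2nd edition. New York: Springer.

Mazumder, S. and Serfling, R. (2009) Bahadur representations for the median absolute deviation and its modifications. *Statistics & Probability Letters* 79, 1774–1783.

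Ruppert, D. and Carroll, R.J. (1980) Trimmed least squares estimation in the linear model. *Journal of the American Statistical Association* 75, 828–838.

van der Vaart, A.W. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Welsh, A.H. (1986) Bahadur representations for robust scale estimators based on regression residuals. *Annals of Statistics* 14, 1246–1251.
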